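# Random Chords and a Simpler Algorithm to Compute the Surface Area of a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean reciprocal length of a random chord through a uniform point of a convex body is proportional to the ratio of surface area to volume. We use this classical identity to give a short proof of the theorem of Belkin, Narayanan and Niyogi that the surface area of an $n$-dimensional convex body, given by a membership oracle and inner and outer balls, can be approximated with $O^*(n^4)$ oracle calls. As in their work, volume estimation, rounding and uniform sampling are used as subroutines. The rest of the geometry comes from Cauchy's projection formula and Brunn's theorem. For relative error $\epsilon$ and constant confidence, $O(\epsilon^{-2}\log(2/\epsilon))$ chords suffice in every dimension, so the $\epsilon^{-3}$ term of the original bound also disappears.

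## 1 Introduction

Volume and surface area are the first quantities one would like to compute for a convex body. Dyer, Frieze and Kannan [4] showed that a randomized algorithm with a membership oracle can approximate the volume $V$ in polynomial time. Lovász and Vempala [10] brought the number of oracle calls down to $O^*(n^4)$. Here $O^*$ suppresses logarithmic factors and powers of the relative error.

For the surface area $S$, the first randomized polynomial algorithm is due to Dyer, Gritzmann and Hufnagel [5]. Belkin, Narayanan and Niyogi [1] obtained the bound $O^*(n^4)$ by estimating $S/V$ and multiplying by an estimate of $V$. They also reduced volume to surface area, so any proof of their theorem must include or invoke a volume algorithm.

In [1], the ratio $S/V$ is read off from the heat that leaves the body in a short time. This estimator is biased, and most of the proof deals with the consequences. The bias is bounded using inner and outer parallel bodies, the coarea formula, the Steiner formula and the Alexandrov–Fenchel inequalities. A suitable time is found by comparing $V/S$ with an eigenvalue of the rounding map. That comparison loses a factor of $n$, so order $n$ samples are needed. To fit the budget they are drawn from a single random walk, and their dependence must then be controlled.

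We keep the factorization $S=V\cdot(S/V)$ from [1] and use an unbiased estimator: the reciprocal length of the chord through a uniform point in a uniform direction. There is then no time parameter to choose. A short argument bounds the tail of this estimator independently of the dimension. The number of samples is therefore small enough that each can come from its own run of the sampler. None of the steps listed in the previous paragraph is needed, and no result of [1] is used.

The mean of our estimator is classical. It is Cauchy's mean chord formula, rewritten for chords weighted by length; see Coleman [2] and Kingman [7]. The one-dimensional inequality in our tail bound is familiar in reliability theory, as a property of distributions that are "new better than used in expectation" [11]. Random lines have been used for numerical surface area computation, for example in [6]. Short random steps give dimension-free algorithms for the different problem of property testing of surface area [8, 12]. The contribution here is the dimension-free error bound for the chord estimator and the resulting proof of the theorem of [1].

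### 1.1 Preliminaries

Let $n\ge2$, let $B$ be the unit ball of $\mathbb R^n$, and let $K$ be a compact convex set with $rB\subseteq K\subseteq RB$, where $r>0$. Its volume is $V$. Its surface area $S$ is the $(n-1)$-dimensional measure of $\partial K$, which for convex bodies equals $\lim_{h\downarrow0}(\operatorname{vol}(K+hB)-V)/h$.

**Definition 1.1.** For a point $x$ and a unit vector $u$, let $\ell(x,u)$ be the length of the chord $K\cap(x+\mathbb Ru)$. Let $A(u)$ be the $(n-1)$-dimensional volume of the orthogonal projection of $K$ onto $u^\perp$.

We use two textbook facts [13].

*Cauchy's projection formula.* If $\nu$ is the outer unit normal, defined almost everywhere on $\partial K$, then
$$A(u)=\frac12\int_{\partial K}|\langle u,\nu\rangle| . \tag{1}$$

*Brunn's theorem.* If $D\subset\mathbb R^n$ is a convex body and $u$ is a unit vector, then $\operatorname{vol}_{n-1}(D\cap(tu+u^\perp))$ is a log-concave function of $t$.

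Throughout, $X$ is a uniform point of $K$ and $U$ is an independent uniform unit vector. We write $E[Y;\mathcal E]$ for $E[Y\mathbf 1_{\mathcal E}]$.

**Definition 1.2.** Let
$$Z:=\frac1{\ell(X,U)},\qquad c_n:=E|U_1|=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)},\qquad \mu:=\frac{c_nS}{2V}.$$

The direction of a standard Gaussian vector $G$ is uniform and independent of its length. Hence
$$\sqrt{2/\pi}=E|G_1|=c_n\,E\|G\|\le c_n\sqrt n. \tag{2}$$

## 2 Overview of the algorithm

We will see that $EZ=\mu$, that is, $S=(2V/c_n)\,EZ$. This suggests the following procedure.

**Step 1.** Estimate $V$.

**Step 2.** Draw $N$ independent uniform points of $K$, and a random direction at each.

**Step 3.** Measure the $N$ chords by binary search.

**Step 4.** Average the reciprocal lengths, and multiply by $2/c_n$ times the estimate of $V$.

Section 3 makes these steps precise and counts the oracle calls. Section 4 proves that the output is accurate. Together they give the following result.

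**Theorem 2.1 (Main Theorem).** *Let $n\ge 2$, $0<\epsilon<1$ and $0<\delta\le1/2$. Given a membership oracle for a convex body $K\subset\mathbb R^n$ and radii $r,R>0$ with $rB\subseteq K\subseteq RB$, a randomized algorithm finds $\hat S$ with $P(|\hat S-S|\le\epsilon S)\ge1-\delta$. Its number of oracle calls is*
$$O\left(n^4\log\frac1\delta\left(\frac1{\epsilon^2}\log^9\frac n\epsilon+\log^8n\,\log\frac Rr\right)\right).$$

This implies Theorem 3.1 of [1], whose bound has the additional term $\epsilon^{-3}\log^7(n/\epsilon)$ in the inner parentheses.

## 3 Algorithm to compute the surface area

### 3.1 Notation and subroutines

We measure complexity in oracle calls and treat real arithmetic as exact. Put
$$Q:=n^4\left(\frac1{\epsilon^2}\log^9\frac n\epsilon+\log^8n\,\log\frac Rr\right).$$

A convex body is *well-rounded* if it contains $B$ and its uniform point $Y$ satisfies $E\|Y\|^2\le Cn$, for a suitable absolute constant $C$. A body in near-isotropic position is well-rounded after dilation by a constant.

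**Fact 3.1 (Volume and rounding; Lovász and Vempala [10]).** *With $O(Q)$ oracle calls one can compute a number $\hat V$ and an invertible affine map $T$ such that each of the following holds with probability at least $15/16$:*

- *$|\hat V-V|\le\epsilon V/4$;*
- *$TK$ is well-rounded.*

**Fact 3.2 (Sampling; Cousins and Vempala [3, Theorem 1.2]).** *Given a membership oracle for a well-rounded body and $0<\eta<1/2$, one can use $O(n^3\log^4(n/\eta))$ calls to generate a point whose law is within total variation distance $\eta$ of uniform. No random starting point is required.*

To obtain this form from [3], set both the accuracy and the failure probability there to $\eta/2$. We always stop the sampler when its budget is spent, returning an arbitrary point, so the cost bound holds on every input.

Fact 3.1 is also the starting point of the algorithm in [1]. We quote Fact 3.2 for its convenient form, and do not need its speed. Any sampler costing $O(n^4\log^8(n/\eta))$ calls per point would give the same theorem.

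### 3.2 Algorithm

Let $\epsilon':=\epsilon/4$. Let $N$ be the least integer $N\ge8$ with $N/\ln N\ge(48/\epsilon')^2$, so that $N=O(\epsilon^{-2}\log(2/\epsilon))$. Let $\theta:=1/(16nN)$.

Distances to the boundary are measured by bisection on a logarithmic scale.

**Search$(x,u)$.** Start with $p=\theta r$ and $q=2R$. While $q/p>1+\epsilon'$, query the point $x+\sqrt{pq}\,u$. If it lies in $K$, replace $p$ by $\sqrt{pq}$; otherwise replace $q$ by $\sqrt{pq}$. When the loop ends, return $p$.

One run of the algorithm consists of four steps.

**Step 1.** Compute $\hat V$ and $T$ by Fact 3.1.

**Step 2.** Run the sampler of Fact 3.2 on $TK$ independently $N$ times, with $\eta=1/(16N)$. Apply $T^{-1}$ to the results to get $x_1,\dots,x_N$. Independently, draw uniform unit vectors $u_1,\dots,u_N$.

**Step 3.** For each $i$, set $\hat\ell_i:=\text{Search}(x_i,u_i)+\text{Search}(x_i,-u_i)$.

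**Step 4.** Return
$$\hat S:=\frac{2\hat V}{c_n}\cdot\frac1N\sum_{i=1}^N\frac1{\hat\ell_i}.$$

The final answer is the median of $\lceil15\ln(1/\delta)\rceil$ independent runs. The map $T$ serves only to generate the points. All chords are measured in $K$ itself.

### 3.3 Analysis of the run-time

Step 1 makes $O(Q)$ calls. Step 2 makes $O(Nn^3\log^4(nN))=O(n^3\epsilon^{-2}\log^5(n/\epsilon))$ calls. Step 4 makes none.

In Step 3, each query halves $\ln(q/p)$, whose initial value is $L:=\ln(32nNR/r)$. The $2N$ searches therefore make $O(N\log(L/\epsilon))$ calls. Since $\ln(L/N)\le L/N$, we have $N\ln L\le N\ln N+L$. The cost of Step 3 is thus $O(N\log(n/\epsilon)+\log(R/r))$.

Each of these costs is $O(Q)$, so all the runs together make $O(Q\log(1/\delta))$ calls.

## 4 Proof of the main theorem

The proof has two ingredients. Proposition 4.1 computes the mean of $Z$ and bounds its tail. Proposition 4.2 deduces that the average of $N$ copies of $Z$ is close to the mean.

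**Proposition 4.1 (Relating surface area to chord lengths).** *We have $EZ=\mu$, and for every $s>0$,*
$$E[Z;\,Z>s]\le\frac{2\mu^2}{s}.$$

We first treat a single direction.

**Lemma 4.1.** *Fix a unit vector $u$, and write $A=A(u)$ and $\ell(x)=\ell(x,u)$. For every $t>0$,*
$$E\left[\frac1{\ell(X)}\right]=\frac AV,\qquad E\left[\frac1{\ell(X)};\ \ell(X)<t\right]\le t\left(\frac AV\right)^2 .$$

*Proof.* Let $K_u$ be the projection of $K$ onto $u^\perp$. Because $K$ is a convex body, $\ell$ is concave on $K_u$ and positive on its relative interior. For $t\ge0$ put
$$a(t):=\operatorname{vol}_{n-1}\{y\in K_u:\ \ell(y)\ge t\}.$$
Then $a(t)\le a(0)=A$, and $\int_0^\infty a=\int_{K_u}\ell=V$.

The projection of $X$ onto $u^\perp$ has density $\ell/V$ on $K_u$, and $\ell(X)$ depends only on this projection. The factor $\ell$ in the density cancels $1/\ell$. The two expectations in the lemma therefore equal $A/V$ and $(A-a(t))/V$.

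The numbers $a(t)$ are the volumes of parallel sections of the convex body $\{y+tu: y\in K_u,\ 0\le t\le\ell(y)\}$. By Brunn's theorem $a$ is log-concave on $[0,\infty)$. Hence
$$a(s)\,a(t)\ge a(0)\,a(s+t)\qquad(s,t\ge0).$$
Indeed, this is trivial if $a(s+t)=0$, and otherwise it says that the increments of the concave function $\ln a$ are nonincreasing. Integrating over $s\ge0$ gives
$$V\,a(t)\ \ge\ A\int_t^\infty a\ \ge\ A\,(V-tA).$$
Thus
$$A-a(t)\le tA^2/V, \tag{3}$$
and dividing by $V$ finishes the proof. □

*Proof of Proposition 4.1.* For every unit vector $\nu$ we have $E|\langle U,\nu\rangle|=c_n$ and $E\langle U,\nu\rangle^2=1/n$. So (1) gives $EA(U)=c_nS/2=\mu V$. By (1), the Cauchy–Schwarz inequality and (2),
$$E[A(U)^2]\le\frac S4\int_{\partial K}E\langle U,\nu\rangle^2=\frac{S^2}{4n}\le\frac\pi2\,(\mu V)^2\le 2(\mu V)^2. \tag{4}$$
Now apply Lemma 4.1 with $t=1/s$ and average over the direction. □

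The variance of $Z$ can be infinite, as it is for a triangle. We therefore truncate $Z$ in the analysis. The algorithm itself does not truncate.

**Proposition 4.2 (Averaging).** *If $\bar Z$ is the average of $N\ge8$ independent copies of $Z$, then*
$$E|\bar Z-\mu|\le3\mu\sqrt{\frac{\ln N}N}.$$

*Proof.* Let $W:=Z\,\mathbf 1_{Z\le N\mu}$, and let $\bar W$ be the corresponding average. By Proposition 4.1, $E(Z-W)\le2\mu/N$. Also
$$W^2\le Z\min(Z,N\mu)=\int_0^{N\mu}Z\,\mathbf 1_{Z>s}\,ds.$$
The integrand has expectation at most $\min(\mu,2\mu^2/s)$, so
$$E[W^2]\le\mu^2+\int_\mu^{N\mu}\frac{2\mu^2}s\,ds=\mu^2(1+2\ln N)\le3\mu^2\ln N.$$
Since $Z\ge W$ and $\operatorname{var}\bar W\le E[W^2]/N$,
$$E|\bar Z-\mu|\le E|\bar W-EW|+2E(Z-W)\le\mu\sqrt{\frac{3\ln N}N}+\frac{4\mu}N.$$
Finally, $4/N\le\sqrt{(\ln N)/N}$ for $N\ge8$, and $\sqrt3+1<3$. □

*Proof of Theorem 2.1.* The oracle calls were counted in Section 3.3. To prove accuracy, consider one run.

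Conditionally on any $T$ for which $TK$ is well-rounded, the points $x_i$ are independent, and each is within total variation distance $\eta$ of uniform on $K$. We can therefore couple the run with independent, exactly uniform points $X_1,\dots,X_N$ of $K$, independent of the directions, so that
$$P(TK\text{ is well-rounded and }x_i\ne X_i\text{ for some }i)\le N\eta=\tfrac1{16}.$$
Put $\ell_i:=\ell(X_i,u_i)$ and $\bar Z:=\frac1N\sum_i1/\ell_i$. Consider four events.

1. $|\hat V-V|\le\epsilon'V$. This fails with probability at most $1/16$, by Fact 3.1.
2. $x_i=X_i$ for all $i$. This fails with probability at most $2/16$, by Fact 3.1 and the coupling.
3. $X_i\in(1-\theta)K$ for all $i$. This fails with probability at most $N(1-(1-\theta)^n)\le Nn\theta=1/16$.
4. $|\bar Z-\mu|\le\epsilon'\mu$. This fails with probability at most $(3/\epsilon')\sqrt{(\ln N)/N}\le1/16$, by Proposition 4.2 and Markov's inequality.

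With probability at least $11/16$ all four hold. Suppose they do. Then
$$x_i+\theta rB\subseteq(1-\theta)K+\theta K=K.$$
So the distance from $x_i$ to $\partial K$ along either of $\pm u_i$ lies in $[\theta r,2R]$. By convexity, Search keeps this distance in $[p,q]$ throughout. Adding the two distances gives $\hat\ell_i\le\ell_i\le(1+\epsilon')\hat\ell_i$. Since $S=2V\mu/c_n$,
$$\frac{\hat S}S=\frac{\hat V}V\cdot\frac{\bar Z}\mu\cdot\frac{\sum_i1/\hat\ell_i}{\sum_i1/\ell_i}\ \in\ \left[(1-\epsilon')^2,\,(1+\epsilon')^3\right]\subseteq[1-\epsilon,\,1+\epsilon].$$

Each run is thus accurate with probability at least $11/16$. The median of $m$ runs is accurate whenever more than half of them are. By Hoeffding's inequality, this fails with probability at most $\exp(-2m(3/16)^2)$, which is at most $\delta$ for $m\ge15\ln(1/\delta)$. □

## 5 Concluding Remarks

The proof reduces surface area, at constant confidence, to one volume estimate and $O(\epsilon^{-2}\log(2/\epsilon))$ nearly uniform points. Faster subroutines therefore carry over directly. For example, a recent preprint of Liu, Peng, Stepin and Tang [9, Theorem 1.2] rounds a convex body with $O^*(n^3)$ calls and success probability $5/6$. Granting that result, one can use it in Step 1 together with the $O^*(n^3)$ volume algorithm for well-rounded bodies [3, Theorem 1.1]. A run then fails with probability at most $1/6+4/16<1/2$, and taking medians gives an $O^*(n^3)$ algorithm for surface area. Theorem 2.1 does not depend on [9].

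Inequality (3) also controls the heat flow studied in [1]. For $s>0$,
$$V\cdot P(X+su\notin K)=\int_{K_u}\min(\ell,s)=\int_0^sa,$$
and by (3) this lies between $sA(u)-s^2A(u)^2/(2V)$ and $sA(u)$. Take $su=\sqrt{2t}\,G$ with $G$ an independent standard Gaussian vector, and average using (1), (2) and (4). For the normalized heat flow $F_t:=\sqrt{\pi/t}\;V\cdot P(X+\sqrt{2t}\,G\notin K)$ of [1], this gives the dimension-free estimate
$$\left(1-\frac{\sqrt{\pi t}}4\cdot\frac SV\right)S\le F_t\le S\qquad(t>0).$$

## References

[1] M. Belkin, H. Narayanan and P. Niyogi, "Heat flow and a faster algorithm to compute the surface area of a convex body," Random Structures & Algorithms 43 (2013), 407–428. Conference version in FOCS 2006.

[2] R. Coleman, "Random paths through convex bodies," Journal of Applied Probability 6 (1969), 430–441.

[3] B. Cousins and S. Vempala, "Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume," SIAM Journal on Computing 47 (2018), 1237–1273. Theorem numbers refer to arXiv:1409.6011.

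[4] M. Dyer, A. Frieze and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," Journal of the ACM 38 (1991), 1–17.

[5] M. Dyer, P. Gritzmann and A. Hufnagel, "On the complexity of computing mixed volumes," SIAM Journal on Computing 27 (1998), 356–400.

[6] K. El Khaldi and E. G. Saleeby, "On the tangent model for the density of lines and a Monte Carlo method for computing hypersurface area," Monte Carlo Methods and Applications (2017), doi:10.1515/mcma-2017-0100.

[7] J. F. C. Kingman, "Random secants of a convex body," Journal of Applied Probability 6 (1969), 660–672.

[8] P. Kothari, A. Nayyeri, R. O'Donnell and C. Wu, "Testing surface area," Proceedings of SODA 2014.

[9] Y. P. Liu, R. Peng, A. Stepin and C. Tang, "Near-optimal oracle bounds for isotropic rounding," arXiv:2610.06706 (2026).

[10] L. Lovász and S. Vempala, "Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm," Journal of Computer and System Sciences 72 (2006), 392–417.

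[11] A. W. Marshall and F. Proschan, "Classes of distributions applicable in replacement with renewal theory implications," Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1 (1972), 395–415.

[12] J. Neeman, "Testing surface area with arbitrary accuracy," Proceedings of STOC 2014; arXiv:1309.1387.

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.
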